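# Low-Stretch Rooted Orientations of 2-Node-Connected Graphs: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider orientations in which every node is joined to a given root by a forward and a backward path that are node-disjoint. Chimani, Kandyba, Ljubić and Mutzel showed that such an orientation, with a single arc entering the root, exists exactly for the 2-node-connected graphs. Their theorem does not bound the lengths of the paths.

Our main result adds such a bound. Let a 2-node-connected graph with $n$ nodes, positive edge lengths and a prescribed edge entering the root be given. We orient it in polynomial time so that, for all nodes simultaneously, the two paths together are at most $O((\log\log n)^2)$ times as long as a shortest undirected cycle through the node and the prescribed edge. A factor $\Omega(\log\log n)$ is necessary in the worst case. For unit lengths, a shortest cycle of length $\ell$ also yields a directed cycle of length $O(\ell^2)$, and this order is optimal. We derive consequences for independent spanning trees and for directed ILP models with length bounds.

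## 1 Introduction

A survivable network offers each important customer two disjoint routes to a central node. Strong integer linear programming (ILP) models for such networks orient the solution, so that one route leads away from the center and the other leads back. When the routes must also be short, the question arises how much length is lost by serving all customers with one orientation.

### 1.1 Considered Problems

Let $G=(V,E)$ be a simple graph with $n\ge3$ nodes and lengths $w:E\to\mathbb Q_{>0}$. Let $r$ be a *root* node and $e=\{r,t\}$ an edge. Paths and cycles are simple, and logarithms are to base 2.

For $v\ne r$, let $\ell_e(v)$ be the length of a shortest cycle containing $e$ and $v$. Let $\ell_r(v)$ be the length of a shortest cycle containing $r$ and $v$. Both are $\infty$ if there is no such cycle.

Node-disjoint directed paths $(r\to v)$ and $(v\to r)$ form a directed cycle. Its length is at least $\ell_r(v)$, and at least $\ell_e(v)$ if $e$ is the only arc entering $r$. We ask for one orientation that comes close to these bounds for all $v$. The factor that is lost is called the *stretch*.

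### 1.2 Previous Work

*Characterizations.* Robbins [12] characterized 2-edge-connected graphs by their strong orientations. Our starting point is the following counterpart for node-connectivity, which is closely related to $st$-numberings [11].

**Theorem 1 (Chimani, Kandyba, Ljubić and Mutzel [5]).** *For any choice of $r$, the graph $G$ is 2-node-connected if and only if it has an orientation in which $r$ has in-degree 1 and every node $v\neq r$ lies on a directed cycle through $r$.*

The procedure of [5] can have stretch $n/5$. Take a cycle $r,\dots,a,v,b,\dots,t$ with unit lengths, add the chords $\{a,t\}$ and $\{r,b\}$, and let the procedure start with the long cycle. Then $\ell_e(v)=5$, but the only directed cycle through $v$ has length $n$. Work on orientations of higher node-connectivity [8,4] concerns the number of disjoint paths rather than their lengths.

*Distances in orientations.* Chvátal and Thomassen [6] showed that bridgeless graphs have orientations whose radius and diameter are at most quadratic in the undirected ones. Closest to our question is the work of Ai, Chen and Feng [1, Section 7]. They orient closed trails through a root by random priorities, and compare directed distances with shortest pairs of *edge*-disjoint paths. We require the forward and the backward path to be node-disjoint.

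*Independent spanning trees.* Itai and Rodeh [9] obtained two independent spanning trees from an $st$-numbering. Annexstein, Berman and Swaminathan [3] bounded the stretch of such trees relative to single shortest paths, in terms of cycle and ear lengths. Tapolcai et al. [15] studied independent trees of minimum length, proved NP-completeness and gave heuristics. We are not aware of an earlier sublogarithmic guarantee relative to shortest disjoint pairs.

### 1.3 Our contribution

We strengthen Theorem 1, under the same hypothesis, by a stretch guarantee of $O((\log\log n)^2)$ (Section 2). For unit lengths, the stretch at $v$ is also $O(\ell_e(v))$. Section 3 shows that the latter bound is tight and that stretch $\Omega(\log\log n)$ can be unavoidable. As a function of $n$, the optimal stretch is thus determined only up to a square. Section 4 contains the applications.

Several tools are borrowed. We use the heavy paths of Sleator and Tarjan [13], and the idea of recoloring a graph in which each node sees few colors [7,10]. Orienting fundamental cycles in groups given by a coloring of branches appears in [2, Lemma 3.3]. The quadratic upper bound is a simple ear argument in the spirit of [6].

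## 2 Orientation-based Characterization with Length Guarantees

**Theorem 2 (Characterization with bounded stretch).** *There is an absolute constant $C$ such that the following holds for all $G$, $w$, $r$ and $e$ as in Section 1.1. The graph $G$ is 2-node-connected if and only if it has an orientation in which $e$ is the only arc entering $r$ and every node $v\ne r$ lies on a directed cycle through $r$ of length at most*
$$C\,(\log\log n)^2\,\ell_e(v).$$
*For unit lengths, this bound can be replaced by $C\min\{(\log\log n)^2,\ell_e(v)\}\cdot\ell_e(v)$. If $G$ is 2-node-connected, the orientation can be computed in polynomial time.*

We derive this theorem from a statement about node orderings.

### 2.1 Ordered Sets and Ears

**Definition 1.** An *ordered set* is a set $H\subseteq V$ with a linear order. A path is *ascending* (*descending*) if its nodes lie in $H$ and increase (decrease) along the path.

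An *$H$-ear* is a path with distinct ends in $H$, with at least one inner node, and with all inner nodes outside $H$.

An *extension* of $H$ is an ordered set $H'\supseteq H$ that induces the given order on $H$. It has *radius at most $K$* if every node of $H'\setminus H$ is the start of an ascending and of a descending path, both ending in $H$ and of length at most $K$.

**Theorem 3.** *Let $H_0$ be an ordered set in $G$. For $v\notin H_0$, let $\ell(v)$ be the length of a shortest $H_0$-ear through $v$. One can compute in polynomial time an extension of $H_0$ in which every $v$ with $\ell(v)<\infty$ has an ascending and a descending path to $H_0$, both of length $O((\log\log n)^2\ell(v))$. For unit lengths, the same paths can be taken to have length $O(\ell(v)^2)$ as well.*

**Observation 1.** (a) Radii add up under successive extensions.

(b) Any family of $H$-ears of length at most $c$ with disjoint sets of inner nodes can be added by an extension of radius at most $c$. To do so, treat the ears one after another and insert the inner nodes, in path order, directly after the smaller end.

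### 2.2 Extensions along Forests

In Sections 2.2 and 2.3, all lengths are 1 and the graph has at most $N$ nodes, where $N\ge16$. We put $\lambda=\log\log N$.

An *$H$-forest* is a forest $F$ in the graph that contains $H$ and has exactly one node of $H$, the root, in each tree. Its *branches* are the components of $F-H$. Every node counts as its own ancestor and descendant. An edge of the graph is *crossing* if its ends lie in different trees of $F$. The parameter $c$ is a positive integer.

**Lemma 1 (Crossing edges).** *For an $H$-forest $F$ of depth at most $c$, there is an extension of radius $O(c\lambda)$ that contains the ends of all crossing edges and their ancestors.*

*Proof.* Direct every crossing edge from the tree with the smaller root to the tree with the larger root. We direct edges of $F$ in rounds. We maintain a set $\Phi$ of *finished* nodes, which is initially $H$ and is always closed under taking ancestors.

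In a round, each component of $F-\Phi$ receives a sign. A crossing edge $(u,u')$ is *served* if $u$ is finished or has sign $+$, and $u'$ is finished or has sign $-$. For every served edge, direct the $F$-path from the nearest finished ancestor of $u$ towards $u$. Likewise, direct the $F$-path from $u'$ towards its nearest finished ancestor. The signs prevent conflicts. The nodes of all these paths then become finished. Each of them lies on a directed path of length at most $2c+1$ between previously finished nodes.

The resulting digraph on $\Phi$ is acyclic, since a tree contains no cycle and crossing edges follow the order of the roots. Sort the finished nodes of each tree topologically, and concatenate these lists in the order of the roots. After $R$ rounds, this gives an extension of radius at most $R(2c+1)$. It remains to serve all crossing edges in $O(\lambda)$ rounds.

For a node $x$, let $\Gamma(x)$ be the set of trees joined by a crossing edge to a descendant of $x$. Put $k=\lfloor\log N\rfloor+1$, and give each tree an independent uniform sign. All trees in $\Gamma(x)$ agree with the tree of $x$ with probability $2^{-|\Gamma(x)|}$. Since $N2^{-k}<1$, we can fix signs for which this does not happen for any $x$ with $|\Gamma(x)|\ge k$.

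Run one round with these signs and one with the opposite signs. Every crossing edge between trees of different signs is served in one of them. Hence every component $S$ that now remains has a top node $x_S$ with $|\Gamma(x_S)|\le k-1$.

Next, choose $q=\lceil 3k\ln N\rceil+1$ random sets $Y_1,\dots,Y_q$ of trees, including each tree in each set independently with probability $1/k$. Call $i$ *good* for $S$ if $Y_i$ contains the tree of $S$ and no tree of $\Gamma(x_S)$. This has probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{3k}$. So $S$ has no good index with probability less than $1/N$, and we can fix the sets so that every $S$ has one.

Color each $S$ by a good index. Components joined by a crossing edge get different colors. Encode the colors with $\lceil\log q\rceil$ binary digits. For each digit, run one round with signs given by this digit and one with the opposite signs. Smaller components inherit their color.

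A crossing edge with a finished end is served in the first pair of these rounds. Any other crossing edge is served by the time we have used a digit in which its two colors differ. The total number of rounds is $2+2\lceil\log q\rceil=O(\lambda)$. ∎

An ear may run through many branches with the same root, and the edges between these are not crossing. The next lemma deals with this difficulty, which is specific to node-connectivity.

**Lemma 2 (Cells).** *Let $F$ be an $H$-forest of depth at most $c$. There are disjoint node sets outside $H$, called cells, and an extension $H'$ of radius $O(c\lambda)$ with the following properties.*

1. *Each branch of $F$ lies in a cell, and no cell meets two branches.*
2. *If an edge of an $H$-ear of length at most $c$ does not have both ends in one cell, then both of its ends lie in $H'$.*

*Proof.* Enlarge $F$ by a breadth-first search of depth $c$ from $V(F)$. This gives an $H$-forest $F^+$ of depth at most $2c$. Its branches are the cells, and property 1 holds. Call an $H$-ear *short* if its length is at most $c$. All inner nodes of short ears lie in cells. Call a cell *relevant* if it meets a short ear. We apply Lemma 1 three times.

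First, apply it to $F^+$ and obtain $H_1$. A short ear joins different roots, so it contains a crossing edge. It therefore has an inner node in $H_1\setminus H$.

Second, let $K$ be a breadth-first forest of depth at most $c$ in $G-H$, grown from the roots $H_1\setminus H$. It meets every relevant cell. Delete non-root leaves from $K$ as long as this remains true. Afterwards, each non-root leaf $y$ is the only node of $K$ in its cell.

For each such $y$, take the $F^+$-path from $H$ to the $F^+$-parent of $y$. Together with $K$ and the nodes of $H$, these paths form an $H_1$-forest of depth at most $2c$. In this forest, the edge from $y$ to its $F^+$-parent is crossing. Lemma 1 thus yields an extension $H_2\supseteq V(K)$, which meets every relevant cell.

Third, each relevant cell spans a tree of diameter at most $4c$. Split this tree by a breadth-first search from its nodes in $H_2$, and add all other nodes of $H_2$ as trivial trees. We get an $H_2$-forest of depth at most $4c$ in which every edge considered in property 2 is crossing. A last application of Lemma 1 gives $H'$. ∎

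Let $x$ lie in a branch $S$ of an $H$-forest, and let $a$ be the root of its tree. We call $x$ *$c$-free* if some path of length at most $c$ leads from $x$ to $H\setminus\{a\}$ and has no inner node in $S\cup H$.

**Lemma 3 (Free nodes).** *For an $H$-forest $F$ of depth at most $c$, there is an extension of radius $O(c\lambda)$ that contains all $c$-free nodes and their ancestors.*

*Proof.* Apply Lemma 2 with parameter $2c$ and obtain $H'$. Delete from $F$ every edge from a node of $H'$ to its parent. Add a breadth-first forest of depth at most $c$ in $G-V(F)$, grown from $H'\setminus V(F)$. Apply Lemma 1 to the resulting $H'$-forest $F'$.

Let $x$ be $c$-free, with branch $S$ and path $Q$. The $F$-path to $x$ followed by $Q$ is an $H$-ear of length at most $2c$. By Lemma 2, the last node $y$ that $Q$ visits before it first leaves the cell of $x$ lies in $H'$.

Suppose that $x\notin H'$. The nodes of $Q$ after $x$ and up to $y$ lie in this cell but not in $S$, and hence outside $F$. So the successor of $x$ on $Q$ belongs to the added forest, and the first edge of $Q$ is crossing in $F'$.

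Now let $z\notin H'$ be an $F$-ancestor of $x$, and walk from $z$ towards $x$. If we meet a node of $H'$, the edge entering the first such node is crossing. Otherwise we reach $x\notin H'$, which is an end of a crossing edge. In both cases $z$ is an $F'$-ancestor of an end of a crossing edge, so it is added. ∎

### 2.3 The Ordering Procedure

**Proposition 1.** *Let $L\ge\log N$ be an integer. Every ordered set $H_0$ has an extension of radius $O(\lambda^2L)$ that contains all $H_0$-ears of length at most $L$.*

We first describe the procedure. Fix a breadth-first forest $T$ grown from $H_0$, and let $d(x)$ be the *level* of $x$, i.e., its distance from $H_0$. The levels of adjacent nodes differ by at most 1.

Each non-leaf of $T$ selects a child with the largest number of descendants. The edge to this child is *heavy*, and the other edges of $T$ are *light*. A path of $T$ that starts at a root has at most $\log N$ light edges.

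Put $\varepsilon=2\lceil L/\log N\rceil$, so that $\varepsilon\le 4L/\log N\le L$. The *scales* are the numbers $2^k\varepsilon$ for $0\le k\le J$, where $J$ is minimal with $2^J\varepsilon\ge12L$. Note that $J=O(\lambda)$. Below, $H$ always denotes the current ordered set.

**Definition 2 (Ordering Procedure).** For a scale $M$, an *$M$-step* does the following, first for $\sigma=0$ and then for $\sigma=M/2$. Delete from $T$ all edges between levels $s$ and $s+1$ with $s\equiv\sigma\pmod M$, and all edges from a node of $H$ to its parent. The components that meet $H$ form an $H$-forest of depth less than $M$. Apply Lemma 3 to it with $c=6M$.

A *heavy step* considers each component $S$ of $T-H$. Let $W_S$ be the longest, possibly empty, path that starts at the top of $S$, descends along heavy edges of $S$, has at most $6\varepsilon$ nodes, and uses only nodes that lie on $H$-ears of length at most $6\varepsilon$. The step adds all paths $W_S$ to $H$, as described in Lemma 5.

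The procedure starts with $H=H_0$ and runs for $C_0\lceil\log N\rceil$ iterations, where $C_0$ is a sufficiently large absolute constant. Iteration $\tau$ consists of a heavy step and of a $2^k\varepsilon$-step for each $k\le J$ such that $2^k$ divides $\tau$.

**Lemma 4.** *An $M$-step has radius $O(M\lambda)$. Let $p\in H$, let $p'$ be a child of $p$, and let $s$ be the multiple of $M/2$ in $[d(p)+M/2,\ d(p)+M)$. Let $U$ consist of $p$ and the descendants of $p'$ of level at most $s$.*

*Suppose that $x\in U\setminus\{p\}$ is joined to $H$ by a possibly trivial path of length at most $6M$ that meets $U$ only in $x$. Then the $T$-path from $p$ to $x$ lies in $H$ after the next $M$-step.*

*Proof.* The radius follows from Lemma 3. The hypothesis persists when $H$ grows, so we may consider the half of the step with $\sigma\equiv s\pmod M$.

Take a maximal subpath outside $H$ of the $T$-path from $p$ to $x$. It lies in one branch. This branch and its root are contained in $U$. If the last node of the subpath is not $x$, it has a child in $H$ and is therefore $6M$-free. If it is $x$, the given path, cut at its first node in $H$, shows the same. Lemma 3 thus adds the subpath. ∎

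**Lemma 5.** *A heavy step can be carried out with radius $O(\varepsilon\lambda)$. Let $P$ be a path of $T$ that starts at a root and has at most $6\varepsilon$ nodes outside $H$, each on an $H$-ear of length at most $6\varepsilon$. Then either $P$ lies in $H$ after the step, or the step adds the upper end of a light edge of $P$.*

*Proof.* The nonempty paths $W_S$, each joined to the parent of its top node, are the branches of an $H$-forest. Apply Lemma 2 with $c=6\varepsilon$ and obtain $H'$.

Let $z_S$ be the last node of $W_S$. If $z_S\notin H'$, its $H$-ear contains an $H'$-ear through $z_S$ whose inner nodes lie in the cell of $W_S$. These cells are distinct, so Observation 1(b) adds all $z_S$. The missing nodes of the paths $W_S$ are now the inner nodes of internally disjoint ears of length at most $6\varepsilon$. Observation 1(b) adds them as well.

Each maximal subpath of $P$ outside $H$ starts at the top of some component $S$. The path $W_S$ follows it up to its end or up to the upper end of its first light edge. ∎

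*Proof (of Proposition 1).* The procedure has $O(\log N)$ iterations. By Lemmas 4 and 5, the steps of any one scale have total radius $O(\varepsilon\lambda\log N)=O(\lambda L)$, and so do the heavy steps. The overall radius is therefore $O((J+1)\lambda L)=O(\lambda^2L)$.

Let $v$ be an inner node of an $H_0$-ear of length at most $L$. We show that $v$ is added within $O(\log N)$ iterations. Split the ear into paths $A$ and $B$ from $H_0$ to $v$. They share only $v$. Let $P=p_0\dots p_h$ be the $T$-path from $H_0$ to $v=p_h$, and let $T_i$ be the set of descendants of $p_i$.

For $X\in\{A,B\}$ and $1\le i\le h$, let $x_X(i)$ be the first node of $X$ in $T_i$. Let $x_X(0)$ be the first node of $X$. Denote by $f_X(i)$ the number of edges of $X$ before $x_X(i)$. The functions $f_X$ are nondecreasing, so
$$\Psi(i)=i+f_A(i)+f_B(i)$$
is increasing, and $\Psi(h)\le2L$.

We say that $i$ is *reached* if $H$ contains $p_0,\dots,p_i$, $x_A(i)$ and $x_B(i)$. Initially, $0$ is reached. We describe a *phase* that leads from a reached index $i<h$ to a larger one. Put
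$$m=\max\{d(x_A(i)),\,d(x_B(i))\}-i .$$
If $m<2\varepsilon$, let $M=\varepsilon$. Otherwise let $M$ be the scale with $2M\le m<4M$. In both cases $m<4M$ and $M\le L$.

Let $j>i$ be the least index with $\Psi(j)-\Psi(i)>M/2$, and let $j=h$ if there is none. Put $\Delta=\Psi(j)-\Psi(i)$. By the choice of $j$,
$$\Psi(j-1)-\Psi(i)\le M/2. \tag{1}$$
The phase first adds $p_{i+1},\dots,p_{j-1}$. For this part, assume $j-1>i$.

*Case 1: $m\ge2\varepsilon$.* Let $X$ attain the maximum in the definition of $m$, and put $y=x_X(j-1)$. By (1), the segment of $X$ from $y$ back to $x_X(i)\in H$ has length at most $M/2$. Its levels therefore lie between $i+3M/2$ and $i+9M/2$.

Let $s$ be the multiple of $M/2$ in $[i+M/2,\,i+M)$, and let $x$ be the ancestor of $y$ on level $s$. Since $j-1\le s$ by (1), the node $x$ is a descendant of $p_{j-1}$. Walk from $x$ down to $y$ and then along the segment. This walk has length at most $6M$, and all its nodes after $x$ have level greater than $s$. By Lemma 4 with $p=p_i$, the next $M$-step adds $p_{i+1},\dots,p_{j-1}$.

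*Case 2: $m<2\varepsilon$.* Let $i<k<j$. We claim that, as long as $p_k\notin H$, it lies on an $H$-ear of length at most $6\varepsilon$. Consider the subgraph formed by

- the path $p_i\dots p_k$,
- the segments of $A$ and $B$ from $x_X(i)$ to $x_X(k)$, and
- the $T$-paths from $x_A(k)$ and $x_B(k)$ up to $p_k$.

By (1), it has at most $\varepsilon/2+2(m+\varepsilon/2)\le6\varepsilon$ edges.

No single node $z\ne p_k$ meets all paths from $p_k$ to $H$ in this subgraph. If $z\in T_k$, the path $p_k\dots p_i$ avoids $z$. If $z\notin T_k$, then one of $A,B$ avoids $z$, and so does the corresponding $T$-path. By Menger's theorem, there are two paths from $p_k$ to distinct nodes of $H$ that share only $p_k$. This proves the claim.

By Lemma 5, each heavy step now either completes $p_0\dots p_{j-1}$ or adds the upper end of a light edge of $P$. Call a step of the second kind *lost*. Over all phases, at most $\log N$ steps are lost.

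*Completing the phase.* Let $M'$ be the least scale with $M'\ge2(\Delta+4M)$. It exists because $2(\Delta+4M)\le12L$, and $M'\le4(\Delta+4M)$.

For both $X\in\{A,B\}$, the segment $Q_X$ of $X$ from $x_X(j)$ back to $x_X(i)\in H$ has length at most $\Delta$. It meets $T_j$ only in $x_X(j)$. Moreover,
$$d(x_X(j))\le i+m+\Delta\le (j-1)+M'/2 .$$

Since $p_{j-1}\ne v$, one of the two paths, say $A$, avoids $p_{j-1}$. Apply Lemma 4 with $p=p_{j-1}$, $p'=p_j$ and the path $Q_A$. It shows that $p_j$ and $x_A(j)$ lie in $H$ after the next $M'$-step. If $x_B(j)\ne p_j$, apply Lemma 4 with $p=p_j$ and the path $Q_B$. It shows that $x_B(j)\in H$ after one more $M'$-step. Now $j$ is reached.

An $M$-step occurs once in every $M/\varepsilon$ consecutive iterations. Apart from lost steps, a phase thus takes $O((\Delta+M)/\varepsilon)$ iterations. The values $\Delta$ sum to at most $2L$. Every phase but the last has $M<2\Delta$, and the last has $M\le L$. Hence $h$ is reached after $O(L/\varepsilon+\log N)=O(\log N)$ iterations, and then $v\in H$. ∎

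### 2.4 Proofs of the Main Theorems

*Proof (of Theorem 3).* Given an ordered set $H$ and a number $L$, a *stage* has to add all $H$-ears of length at most $L$.

To perform a stage, delete the edges longer than $L$. Replace every other edge $g$ by a path of $\lceil n\,w(g)/L\rceil$ unit edges. The new graph has at most $N=n^3$ nodes, and the ears in question have at most $2n$ edges. Since $N\ge16$ and $2n\ge\log N$, Proposition 1 gives an extension of radius $O((\log\log n)^2n)$.

Restrict this extension to the original nodes. An ascending or descending path with $K$ unit edges between original nodes becomes such a path of length at most $KL/n$ in $G$. So the stage has radius $O((\log\log n)^2L)$.

For unit lengths and integral $L$, there is a second method. For $j=L,L-1,\dots,2$, add a maximal family of internally disjoint ears of length at most $j$ by Observation 1(b). By maximality, every ear of length at most $j$ then has an inner node in the ordered set. It therefore breaks into single edges and ears of length at most $j-1$. This stage has radius at most $L^2$. For unit lengths we use, in each stage, the method with the smaller guarantee.

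Run one stage for each integer power $L$ of 2 such that some node has $L/2<\ell(v)\le L$, in increasing order of $L$. Such a node is added in stage $L$ at the latest, since its $H_0$-ear contains an ear of the current set through it. The radius bounds of the stages up to $L$ are dominated by geometric series. They sum to $O((\log\log n)^2\ell(v))$, and for unit lengths also to $O(\ell(v)^2)$.

There are at most $n$ stages. A shortest ear through a given node is a shortest pair of disjoint paths, which can be found in polynomial time [14]. Each of the two random choices in Lemma 1 has to avoid at most $N$ events whose probabilities sum to less than 1. Their conditional probabilities are explicit products, so the method of conditional expectations makes both choices deterministically. All other operations are graph searches. ∎

*Proof (of Theorem 2).* If the orientation exists, then every node lies on a cycle through $e$. All nodes thus belong to one block, and $G$ is 2-node-connected.

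Conversely, let $G$ be 2-node-connected. Apply Theorem 3 to $H_0=\{r,t\}$ with $r<t$. Every other node $v$ has $\ell(v)=\ell_e(v)-w(e)<\infty$. Its descending path must end in $r$ and its ascending path in $t$, so $r<v<t$.

Direct $e$ from $t$ to $r$, and every other edge towards its larger end. Then $e$ is the only arc entering $r$. The two paths of $v$ share only $v$, and together with $e$ they form a directed cycle of the required length.

Finally, let $v\notin\{r,t\}$ lie on a shortest cycle through $e$. Then $\ell_e(v)=\ell_e(t)$, so the directed cycle of $v$ also serves $t$. ∎

## 3 Lower Bounds

The following bound holds even if the two paths may intersect and the in-degree of the root is unrestricted.

**Theorem 4.** *For every $h\ge3$ there is a 2-node-connected graph with unit lengths, $n\le2^{2^{h+1}}$ nodes and an edge $e=\{r,t\}$ such that:*

1. *$\ell_e(v)\le2h+2$ for all $v\neq r$;*
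2. *in every orientation there is a node $v$ for which the directed distances from $r$ to $v$ and from $v$ to $r$ sum to at least $h^2$.*

*In particular, every orientation has stretch greater than $\frac12\log\log n-1$, and the bound $O(\ell_e(v)^2)$ in Theorem 2 is optimal up to a constant factor.*

*Proof.* Put $m_j=2^{h-j}+1$, so that $m_j=2m_{j+1}-1$ and $m_h=2$. Apart from $r$ and $t$, the nodes are arranged in *groups* on levels $1,\dots,h$. A group on level $j$ has $m_j$ nodes.

There is one group $Y_1$ on level 1, and all its nodes are adjacent to $r$ and $t$. For each group $Y$ on a level $j<h$ and each $Z\subseteq Y$ with $|Z|=m_{j+1}$, create a child group and join it to $Z$ by a perfect matching. Join the two nodes of each group on level $h$ by a *bottom edge*.

With $\mu=\sum_j m_j=2^h+h-1$, we have
$$n\le2+\mu2^\mu\le2^{2^h+2h}\le2^{2^{h+1}}.$$

The matching edges form a forest rooted in $Y_1$, and the nodes of any group lie in different trees. Every node of the forest has a descendant on level $h$. Hence it lies on a cycle of length $2h+2$ formed by $e$, two edges to $Y_1$, two tree paths and a bottom edge. This proves property 1 and the 2-node-connectivity.

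Fix an orientation, and let $Y_2$ be any child of $Y_1$. For $j=2,\dots,h-1$, consider the $m_j$ edges between $Y_j$ and its parent group. At least $m_{j+1}$ of them all enter $Y_j$ or all leave $Y_j$. Call $j$ *entering* or *leaving* accordingly. Let $Z_j\subseteq Y_j$ be the set of ends of $m_{j+1}$ such edges, and let $Y_{j+1}$ be the child attached to $Z_j$. Choose $v\in Y_h$, and let $V_j$ be the union of $Y_j$ and all groups descending from it.

A directed path from $v$ to $r$ leaves $V_h,\dots,V_1$ for the first time by $h$ distinct edges. Let $j$ be entering. The first exit from $V_{j+1}$ ends in $Z_j$, whereas the first exit from $V_j$ starts in $Y_j\setminus Z_j$. Between these exits the path stays in $V_j$ and changes trees. It must therefore use a bottom edge, which takes at least $2(h-j)+1$ edges. These segments are edge-disjoint for different $j$.

The same argument applies to the reversal of a directed path from $r$ to $v$ and the leaving levels. The two distances thus sum to at least
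$$2h+\sum_{j=2}^{h-1}\bigl(2(h-j)+1\bigr)=h^2 .$$
Finally, $h^2/(2h+2)>(h-1)/2\ge\frac12\log\log n-1$. ∎

## 4 Consequences for Survivable Network Design

We first drop the restriction on the in-degree of the root, as in the root-connected problems of [5].

**Corollary 1.** *There is a nondecreasing function $\alpha(n)=O((\log\log n)^2)$ with the following property. Every connected graph as in Section 1.1 has an orientation in which all nodes are reachable from $r$, and every $v$ with $\ell_r(v)<\infty$ lies on a directed cycle through $r$ of length at most $\alpha(n)\ell_r(v)$.*

*Proof.* Split $r$ into copies of degree 1, one for each incident edge. Let $H_0$ be the set of copies, in any order. The $H_0$-ears correspond to the cycles through $r$. Apply Theorem 3, direct all edges between ordered nodes towards their larger end, and identify the copies again. Direct a breadth-first forest grown from the ordered nodes away from them, and direct the remaining edges arbitrarily. ∎

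### 4.1 Independent Spanning Trees

Two spanning trees are *independent* if, for each $v\ne r$, their $r$-$v$ paths are distinct and internally node-disjoint. These two paths have total length at least $\ell_r(v)$.

**Corollary 2.** *In a 2-node-connected graph with positive lengths, one can find in polynomial time two independent spanning trees in which the two paths of each $v\neq r$ have total length at most $\alpha(n)\ell_r(v)$. This gives an $O((\log\log n)^2)$-approximation for minimizing the sum, or the maximum, of these totals.*

*Proof.* In the ordering used for Corollary 1, take a forest of shortest descending paths to $H_0$ and a forest of shortest ascending paths to $H_0$. Then identify the copies of $r$. ∎

The lower bound of Theorem 4 also holds for independent trees. Direct one tree away from $r$ and the other towards $r$. A conflict on an edge not incident to $r$ would give some node the same parent, other than $r$, in both trees. This is impossible, and the proof of Theorem 4 does not use the directions of the edges at $r$.

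### 4.2 A Directed Flow Model with Length Bounds

In the problem 2RSN of [5], a network of minimum cost has to connect all customers to $r$. Each customer $v\in\mathscr R_2\setminus\{r\}$ needs two node-disjoint paths to $r$. Suppose that these two paths must also have total length at most $B_v$.

The model DFlow of [5] has binary arc variables with $x_{ij}+x_{ji}\le1$. Within the capacities $x$, it sends a unit flow $f^{(r,v)}$ to each customer and a unit flow $f^{(v,r)}$ back from each $v\in\mathscr R_2\setminus\{r\}$. The two flows of $v$ together bring at most one unit into any node other than $r$ and $v$. We add the constraints
$$\sum_{(i,j)} w_{ij}\bigl(f^{(r,v)}_{ij}+f^{(v,r)}_{ij}\bigr)\le\alpha(n)B_v\qquad\forall v\in\mathscr R_2\setminus\{r\}. \tag{2}$$

**Corollary 3.** *Every network that meets the bounds $B_v$ yields a solution of DFlow with (2) of no greater cost. Every solution of this model yields a network of the same cost that meets the bounds $\alpha(n)B_v$.*

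*Proof.* For the first claim, orient the component of $r$ by Corollary 1 and route the flows along the resulting paths.

For the second claim, add the reversal of $f^{(v,r)}$ to $f^{(r,v)}$. This gives an $r$-$v$ flow of value 2 on the selected edges, with at most one unit on each arc and through each inner node. By (2) and the integrality of minimum cost flows, there are two node-disjoint paths of total length at most $\alpha(n)B_v$. ∎

By Theorem 4, the first claim fails if $\alpha(n)$ in (2) is replaced by any function in $o(\log\log n)$.

## 5 Conclusion

The orientation that characterizes 2-node-connectivity can be chosen so that all rooted cycles are short at once. For unit lengths, the worst-case length of these cycles is $\Theta(\ell^2)$ in terms of the undirected length $\ell$. In terms of $n$, the worst-case stretch lies between $\Omega(\log\log n)$ and $O((\log\log n)^2)$. One factor $\log\log n$ in the upper bound comes from the rounds in Lemma 1, and the other from the number of scales. Whether the two factors can be combined into one remains open.
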